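# Graph Recovery and Estimation Error for the Intercept Case with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ samples from each of $K$ centered Gaussian distributions in dimension $p$. Their precision matrices have eigenvalues in a fixed interval $[\tau,\tau^{-1}]$, are supported on a common graph, and are otherwise arbitrary. We assume that $n$ exceeds a constant multiple of the *arboricity* of the graph, however large its maximum degree. A bounded $n$ therefore covers all forests and planar graphs. If every edge has mean squared weight at least $\beta^2$, a polynomial-time algorithm recovers the graph from $O(p^2\beta^{-4}\log p)$ categories. For bounded $n$ and hub weight at most $h$ (Section 2), the number is $O(h^2\beta^{-4}\log p)$, which is optimal when $h\le\sqrt p$ and $h\beta^2$ is small. The intercept, which is the average precision matrix, is then estimated with squared Frobenius error $O_P(s/(nK))$, where $s$ counts vertices and edges. If the graph is known, this rate holds for every $K$ with no condition on the edge weights.

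## 1 Known Graph

We observe independent matrices $X_1,\dots,X_K\in\mathbb R^{p\times n}$, one per category, from the model

$$
\begin{aligned}
&\text{the columns of }X_k\text{ are i.i.d. }\mathcal N_p(0,\Omega_k^{-1}),\qquad \tau I\preceq\Omega_k\preceq\tau^{-1}I,\\
&\Omega_k=\Theta_0+\sum_{r=1}^R u_{kr}\Theta_r,\qquad \sum_{k=1}^K u_{kr}=0\ \text{ for all } r\in[R].
\end{aligned}\tag{1}
$$

This is the intercept model of Hu (2021), with no restriction on $R$ or on the memberships. Thus $\Theta_0=K^{-1}\sum_k\Omega_k$. The categories share only a graph $G=([p],E)$ that contains the off-diagonal support of every $\Omega_k$.

**Notations.**

1. Fix $\tau\in(0,1/2]$ and let $p\ge2$. The positive constants $C,c$ depend only on $\tau$, as does the constant $\Lambda\ge2$ of Lemma 2. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

2. Let $\mathrm{nb}(u)$ be the set of neighbors of $u$, and let $d$ be the maximum degree. Let $\mathcal S_G$ be the space of symmetric matrices supported on the diagonal and on $E$, and let $s=p+|E|$ be its dimension.

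3. Let $e(S)$ count the edges inside $S\subseteq[p]$. For $a\ge1$, call $G$ *$a$-sparse* if $e(S)\le a|S|$ for all $S$. This holds when the arboricity, the least number of forests covering $E$, is at most $a$. Forests are 1-sparse and planar graphs are 3-sparse.

4. A *scheme* gives each vertex $u$ a level $\ell(u)\in\{0,1,\dots\}$ and a set $P_u\ni u$ of vertices of level at least $\ell(u)$. Let
$$
\lambda_u=\Lambda^{\ell(u)},\qquad P_u^+=\{w\in P_u:\ell(w)>\ell(u)\},\qquad \mathrm{ch}(w)=\{u:w\in P_u^+\}.
$$
The scheme is *admissible for $n$* if $|P_w|\le n/2$ and $\sum_{u\in\mathrm{ch}(w)}\lambda_u\le n\lambda_w/\Lambda$ for all $w$.

5. Let $X$ have rows $x_1,\dots,x_p\in\mathbb R^n$. Let $(z_{uw})_{w\in P_u}$ be the basis of $\mathrm{span}\{x_w:w\in P_u\}$ dual to $(x_w)_{w\in P_u}$. Given numbers $\alpha=(\alpha_{uw})_{w\in P_u}$, define, from the highest level down,
$$
V_u=\sum_{w\in P_u}\alpha_{uw}z_{uw}-\sum_{w\in P_u^+}\langle V_w,x_u\rangle z_{uw}.\tag{2}
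$$
Let $V$ be the matrix with rows $V_u$, and let
$$
\xi(\alpha;X)=\sum_{u=1}^p\Big[(n-|P_u|-1)\langle z_{uu},V_u\rangle-\sum_{w\in P_u^+}\langle z_{uw},V_w\rangle\Big].\tag{3}
$$

6. The *peeling scheme* of $G$ with threshold $T$ starts from $W_0=[p]$. Round $j$ gives level $j$ to every $w\in W_j$ such that
$$
|\mathrm{nb}(w)\cap W_j|+\Lambda^{-j}\sum_{u\in\mathrm{nb}(w)\setminus W_j}\lambda_u\le T,\tag{4}
$$
and sets $P_w=\{w\}\cup(\mathrm{nb}(w)\cap W_j)$. The remaining vertices form $W_{j+1}$.

7. For $A\in\mathcal S_G$, let $\alpha^A_{uw}=2A_{uw}$ if $w\in P_u^+$, and $\alpha^A_{uw}=A_{uw}$ otherwise. Since $\xi$ is linear in $\alpha$, the peeling scheme defines $\hat\Theta_0\in\mathcal S_G$ by
$$
\langle A,\hat\Theta_0\rangle=\frac1K\sum_{k=1}^K\xi(\alpha^A;X_k)\quad\text{for all }A\in\mathcal S_G.\tag{5}
$$

**Theorem 1.** *Assume (1). Suppose that $G$ is known and $a$-sparse, and that $n\ge Ca$. With $T=4\Lambda a$, for every $K\ge1$,*

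$$
\mathbb E\hat\Theta_0=\Theta_0,\qquad \mathbb E\|\hat\Theta_0-\Theta_0\|_F^2\le C\frac{s}{nK}.
$$

**Remark 1.** Hu (2021) proposes that the squared error of the intercept should be its degrees of freedom divided by $nK$. For fixed $n$, the likelihood does not behave in this way. Already for $p=R=1$ it gives an intercept with mean $n\Theta_0/(n-2)$ for every $K$, which is the bias of Neyman and Scott (1948). Theorem 1 attains the proposed rate, with degrees of freedom counted on $G$. Proposition 1 shows that both the rate and the condition on $n$ have the right order.

**Remark 2.** Lee and Liu (2015) and Sun and Xia (2024) also estimate the average precision matrix, with unknown support and growing $n$. Proposition 1 of the latter assumes $n\gtrsim d^2\log p$, and its bound has a term $d\log p/n$ that does not decrease with $K$.

For a known graph, nodewise regression gives an unbiased estimator once $n$ somewhat exceeds $d$. The formula of Wiesel et al. (2010), applied to a chordal cover, gives one once $n$ somewhat exceeds the treewidth. A 3-sparse graph can have both of order $p$: take a cubic expander together with a universal vertex. The recursion (2) follows the vertex addition step of rigidity theory, which Gross and Sullivant (2018) use to prove that estimators exist for small $n$. The point of Theorem 1 is that the constants do not depend on the dimension or the degrees.

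*Proof.* By Lemma 1, every vertex receives a level. By (4), $|P_w|\le T+1$ and $\sum_{u\in\mathrm{ch}(w)}\lambda_u\le T\lambda_w$, so the scheme is admissible for $n\ge Ca$.

In any scheme, (2) gives, for $w\in P_u$,

$$
\begin{aligned}
\langle V_u,x_w\rangle&=\alpha_{uw}&&\text{if }\ell(w)=\ell(u),\\
\langle V_u,x_w\rangle+\langle V_w,x_u\rangle&=\alpha_{uw}&&\text{if }\ell(w)>\ell(u).
\end{aligned}\tag{6}
$$

Take $\alpha=\alpha^A$ and $X=X_k$. Since $\Omega_k\in\mathcal S_G$, we obtain

$$
\langle\Omega_kX,V\rangle=\sum_{u,w}\Omega_{k,uw}\langle V_u,x_w\rangle=\langle\Omega_k,A\rangle .
$$

By Lemma 2, $\xi(\alpha^A;X_k)$ therefore has mean $\langle\Omega_k,A\rangle$, and

$$
\operatorname{Var}\xi(\alpha^A;X_k)\le\frac Cn\sum_{u,w}\min(\lambda_u,\lambda_w)A_{uw}^2.
$$

Sum over the orthonormal coordinate basis of $\mathcal S_G$. Independence of the categories and Lemma 1 give

$$
\mathbb E\|\hat\Theta_0-\Theta_0\|_F^2\le\frac C{nK}\Big[\sum_u\lambda_u+\sum_{uw\in E}\min(\lambda_u,\lambda_w)\Big]\le\frac{3Cs}{nK}.\qquad\square
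$$

## 2 Unknown Graph

Now let $G$ be the unknown union of the supports of the $\Omega_k$, and assume that

$$
\frac1K\sum_{k=1}^K\Omega_{k,uv}^2\ge\beta^2\quad\text{for all }uv\in E,\tag{7}
$$

where $0<\beta\le1$. An edge may change sign across categories, or be absent from most of them.

**Notations.**

1. For $D,h\ge1$, call $G$ *$(D,h)$-balanced* if there are weights $\phi_v\in[1,h]$ such that
$$
\sum_{u\in\mathrm{nb}(v)}\min(\phi_u,\phi_v)\le D\phi_v\quad\text{for all }v.
$$
We call $h$ the *hub weight*. The case $h=1$ means $d\le D$. If $d>D$ and each vertex of degree above $D$ has at most $D$ neighbors of degree above $D$, then $G$ is $(2D,d/D)$-balanced. By Lemma 1, every $a$-sparse graph is $(8a,p)$-balanced.

2. Let
$$
T=4\Lambda D,\qquad \gamma=\tau^4\beta^2,\qquad \kappa=\lceil2\tau^{-4}\log(8/\tau^2)\rceil,\qquad N=\lceil4\kappa T\rceil .
$$
Let $B=C_1(1+h^2/(n^2\beta^2))$, where $C_1$ is a large constant depending only on $\tau$.

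3. Suppose that the vertices outside $W_j$ already have levels below $j$ and sets $P_u$. For $w\in P\subseteq W_j$ and $v\in W_j\setminus P$, complete the scheme as follows. All of $W_j$ gets one common level at least $j$. We set $P_w=P\cup\{v\}$, and $P_{w'}=\{w'\}$ for the other $w'\in W_j$. We take $\alpha_{wv}=1$ and all other coefficients zero. The value of (3) does not depend on the common level.

4. Let $\xi_k',\xi_k''$ be this statistic on two disjoint sets of $\lfloor n/2\rfloor$ columns of $X_k$. The *score* $\hat g(P,v)$ is the average over $k$ of the products $\xi_k'\xi_k''$, each clipped to $[-16B,16B]$. Its dependence on $j$ and $w$ is suppressed.

**Algorithm.** The inputs are the data and $\tau,\beta,D,h$. Start from $W_0=[p]$. In round $j=0,\dots,\lfloor\log_2p\rfloor$, do the following for every $w\in W_j$.

- *Search.* Start from $P=\{w\}$. While some $v\in W_j\setminus P$ has $\hat g(P,v)>\gamma/2$, add a vertex of largest score to $P$. If more than $N$ additions are called for, abandon $w$ for this round.
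- *Prune.* Declare that the neighbors of $w$ in $W_j$ are the $v\in P\setminus\{w\}$ with $\hat g(P\setminus\{v\},v)>\gamma/2$. Its neighbors outside $W_j$ are the $u\notin W_j$ with $w\in P_u$.
- *Peel.* If these neighbors satisfy (4), give $w$ level $j$ and the corresponding set $P_w$.

The vertices without a level form $W_{j+1}$. If any remain after the last round, report failure. Otherwise return the graph $\hat G$ that joins each $u$ to $P_u\setminus\{u\}$, and the estimator (5) of the scheme found.

**Theorem 2.** *Assume (1) and (7), let $G$ be $(D,h)$-balanced, and let $\delta\in(0,1)$. Suppose that*

$$
n\ge CD,\qquad K\ge C\Big(\frac1{\beta^2}+\frac{h^2}{n^2\beta^4}\Big)\Big(\log\frac p\delta+D\log(2Dh)\Big).\tag{8}
$$

*The algorithm uses $O(Kn^4p^3\log p)$ arithmetic operations and returns $\hat G=G$ with probability at least $1-\delta$. For every $t\ge1$, with probability at least $1-\delta-1/t$,*

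$$
\|\hat\Theta_0-\Theta_0\|_F\le C\sqrt{\frac{ts}{nK}}.
$$

*In particular, with $D=8a$ and $h=p$, these conclusions hold for every $a$-sparse graph with $a\le p$, once $n\ge Ca$ and $K\ge Cp^2\beta^{-4}\log(p/\delta)$.*

**Remark 3.** The closest result is that of Tran et al. (2020). They recover a common graph under arbitrary heterogeneity by exhaustive search, assuming $n>3d$. Zhang et al. (2021) allow a small $n$, but require incoherence and require the average covariance matrix to be close to $\Theta_0^{-1}$. Bhowal et al. (2026) use a growing $n$ and an irrepresentability condition. In Theorem 2, $n$ may stay bounded while $d$ is of order $p$. The choice $t=\log p$ gives a bound of the form stated by Hu (2021), with $s$ in place of $s_0$. Our constants are large and not optimized, and we make no claim for an unknown graph without (7).

**Remark 4.** An edge at a hub can be learned from its other endpoint if that endpoint has low degree, as in Tandon and Ravikumar (2014). The difficulty is an edge between two hubs. Marginalizing their neighbors creates false edges, and $n$ samples are too few to regress on those neighbors. The statistic (3) removes the peeled vertices by the exact cancellation (6). This turns each later round into a well-conditioned sparse regression.

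*Proof.* Use the true peeling scheme with threshold $T$. By Lemma 1, all $\lambda_u\le\min(h,p)$. Fix a round $j$ and a vertex $w\in W=W_j$. In Steps 1–4, the scores are those computed from the true earlier rounds.

*Step 1: mean and variance.* In the completed scheme, put $W$ at the highest true level. For $|P|\le N+1$ and $n\ge CD$, this scheme is admissible for $\lfloor n/2\rfloor$. By (6), all terms of $\langle\Omega_kX,V\rangle$ that involve a peeled vertex cancel. On $W$, the only nonzero row of $V$ is $V_w=z_{wv}$. Hence

$$
\langle\Omega_kX,V\rangle=\langle z_{wv},y\rangle,\qquad y=\sum_{u\in W}\Omega_{k,wu}x_u .
$$

This is the least squares coefficient of $x_v$ in the regression of $y$ on the rows in $P\cup\{v\}$.

Let $\Sigma_k^P$ be the conditional covariance of the variables in $W\setminus P$ given those in $P$. Its eigenvalues lie in $[\tau,\tau^{-1}]$. With $\omega_k=(\Omega_{k,wu})_{u\in W\setminus P}$, the coefficient has mean

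$$
\mu_k=\frac{(\Sigma_k^P\omega_k)_v}{\Sigma^P_{k,vv}},\qquad|\mu_k|\le\tau^{-3}.
$$

Its variance is at most $\tau^{-3}\mathbb E|z_{wv}|^2\le C/n$, because $|z_{wv}|^{-2}$ is $\Sigma^P_{k,vv}$ times a chi-square variable with $\lfloor n/2\rfloor-|P|$ degrees of freedom. By Lemma 2, $\xi_k'$ and $\xi_k''$ have mean $\mu_k$ and variance at most $Ch/n$.

*Step 2: population scores.* Let

$$
g(P,v)=\frac1K\sum_k\mu_k^2,\qquad g^*(P)=\max_vg(P,v),\qquad Q(P)=\frac1K\sum_k|\omega_k|^2,
$$

with $g^*(W)=0$. The vectors $\omega_k$ are supported on the set $S=(\mathrm{nb}(w)\cap W)\setminus P$ of missing neighbors. The eigenvalue bounds give

$$
\sum_{v\in S}g(P,v)\ge\tau^4Q(P),\qquad\sum_{v\in W\setminus P}g(P,v)\le\tau^{-4}Q(P).\tag{9}
$$

By (7), $Q(P)\ge|S|\beta^2$. Thus $g^*(P)\ge\gamma$ if $S\ne\emptyset$, and $g^*(P)=0$ if $S=\emptyset$. In the second case we also have

$$
g(P\setminus\{v\},v)=\frac1K\sum_k\Omega_{k,wv}^2\quad\text{for }v\in P\setminus\{w\}.\tag{10}
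$$

Call the addition of $v$ to $P$ *good* if $g(P,v)\ge g^*(P)/2>0$. By (9), each $P$ has at most $2\tau^{-8}|S|$ good additions, and $|S|\le d\le Dh$.

*Step 3: accuracy of the scores.* Write $g=g(P,v)$. The two halves of the sample are independent, so $\mathbb E\xi_k'\xi_k''=\mu_k^2$. For $C_1$ large,

$$
\frac1K\sum_k\mathbb E(\xi_k'\xi_k'')^2\le2\tau^{-6}g+\frac{Ch^2}{n^2}\le B(g+\gamma).
$$

Clipping therefore changes the mean by at most $(g+\gamma)/16$. Bernstein's inequality shows that

$$
|\hat g-g|\le(g+\gamma)/8\tag{11}
$$

fails with probability at most $2\exp(-K\gamma/(1000B))$.

We require (11) for all $j,w$, and for all search and pruning scores at every set $P$ that arises from $\{w\}$ by at most $N$ good additions. This is a deterministic family of at most $p^3(1+2\tau^{-8}Dh)^N$ scores. By (8), all these inequalities hold on an event $\mathcal A$ of probability at least $1-\delta$.

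*Step 4: length of a search.* We show that any sequence of good additions starting from $\{w\}$ has length at most $4\kappa|\mathrm{nb}(w)\cap W|$. The argument is the one of Zhang (2011) for matching pursuit.

Let $F(P)=K^{-1}\sum_k\omega_k^\top\Sigma_k^P\omega_k$, the average residual variance of the response given the variables in $P$. Then $\tau Q\le F\le\tau^{-1}Q$. For $v\in W\setminus P$ and $S'\subseteq W$, the Schur complement formula gives

$$
F(P)-F(P\cup\{v\})\ge\tau g(P,v),\qquad F(P)-F(P\cup S')\le\tau^{-3}|S'|\,g^*(P).
$$

Fix a set $P_0$ with a missing neighbor, and order its missing neighbors by decreasing $K^{-1}\sum_k\Omega_{k,wv}^2$. Let $S_i$ contain the first $2^i-1$ of them, or all of them if there are fewer. Let $t_i=Q(P_0\cup S_i)$. For $P\supseteq P_0$ we have $F(P\cup S_i)\le t_i/\tau$. So, for $i\ge1$, every good addition lowers $F$ by at least

$$
\frac{\tau^4}{2(2^i-1)}\big(F(P)-t_i/\tau\big).
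$$

Divide the additions after $P_0$ into stages, where stage $i$ has $\kappa(2^i-1)$ additions. Let $F_i$ be the value of $F$ after stage $i$, taken to be zero once no neighbor is missing. With $\epsilon=\tau^2/4$, the choice of $\kappa$ gives

$$
F_0\le t_0/\tau,\qquad F_i\le t_i/\tau+\epsilon F_{i-1}/2.
$$

Let $m\ge1$ be the first index with $t_m\le\epsilon t_{m-1}$, so that $t_{m-1}>0$. By induction, $F_i\le2t_i/\tau$ for $i<m$, and then $F_m\le2\epsilon t_{m-1}/\tau$. After stage $m$ we therefore have $Q<t_{m-1}$. This forces at least $2^{m-1}$ neighbors to have been added, within at most $\kappa2^{m+1}$ additions. Repeating the argument from the new set proves the claim.

*Step 5: conclusion.* Work on $\mathcal A$, and suppose that the rounds before $j$ were correct. If a neighbor is missing from $P$, then by (11) every search score has error at most $g^*(P)/4$. The largest score then exceeds $\gamma/2$, and the addition is good. If no neighbor is missing, all search scores are at most $\gamma/8$ and the search stops. By (7), (10) and (11), pruning then returns exactly $\mathrm{nb}(w)\cap W_j$.

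A vertex satisfying (4) has at most $T$ neighbors in $W_j$, so by Step 4 it is not abandoned. Hence round $j$ is correct. By induction, the algorithm returns $G$ and its peeling scheme. Since $G$ is $D$-sparse by Lemma 1, $\hat\Theta_0$ coincides on $\mathcal A$ with the estimator of Theorem 1 for $a=D$. Markov's inequality gives the error bound.

Each round has at most $p$ searches. Each search and its pruning evaluate $O(np)$ scores, and each score costs $O(Kpn^3)$ operations. Computing (5) costs no more than one round. The last statement of the theorem follows from Lemma 1 and (8). □

## 3 Lower Bounds

**Theorem 3.** *Let $n\ge1$, $D\ge3$, $h\ge1$, $p\ge2Dh$, and $\beta^2\le c\min\{1/(Dh),\,Dh/n^2\}$. If*

$$
K\le c\,\frac{D^2h^2}{n^4\beta^4}\log\frac p{Dh},
$$

*then every estimator has $\mathbb P(\hat G\ne G)\ge1/3$ at some parameter that satisfies (1) and (7) and whose graph is planar and $(D,h)$-balanced.*

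**Remark 5.** Some upper bound on $\beta$ is unavoidable, since (1) and (7) imply $d\beta^2\le\tau^{-2}$. Fix $D\ge3$ and $n\ge CD$. If $h\le\sqrt p$, $h\beta^2$ is small and $p$ is large, Theorems 2 and 3 show that the necessary and sufficient number of categories has order

$$
h^2\beta^{-4}\log p .
$$

Taking $h$ of order $p$ shows that $p^2\beta^{-4}$ is optimal up to the logarithm when $p\beta^2$ is small, even for planar graphs. The two theorems also match for growing $n$, provided that $n\ge CD$ has the order of $D$, $\beta\le h/n$, and $\log p\ge D\log(2Dh)$.

*Proof.* Let $m=\lfloor(D-1)h/2\rfloor$, so that $Dh/6\le m\le Dh/2$. Let $r=\lceil\sqrt m\rceil$ and $b^2=\beta/(2r)$. Form $M=\lfloor p/(2m+2)\rfloor\ge1$ independent blocks, and let any remaining variables be independent standard normal.

A block has two hubs, with independent rows $x_1,x_2\sim\mathcal N_n(0,I)$, and $m$ pairs of leaves. The row of leaf $u$ is

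$$
x_u=b\sigma_u(x_1+\eta_ux_2)+\varepsilon_u,\qquad\varepsilon_u\sim\mathcal N_n(0,I),\quad\sigma_u,\eta_u\in\{\pm1\}.
$$

Let $H$ be the matrix with rows $b\sigma_u(1,\eta_u)$. The precision matrix of the block is

$$
\begin{pmatrix}I+H^\top H&-H^\top\\-H&I\end{pmatrix}.
$$

It satisfies the eigenvalue bounds because $\|H\|_F^2=4mb^2\le2\beta\sqrt m$ is small. The entries between hubs and leaves have size $b\ge\beta$, and the entry between the hubs is $b^2\sum_u\eta_u$.

Draw the signs independently across blocks and categories, with the $\sigma_u$ independent and uniform. There are two kinds of block.

- In a *null* block, each pair has $\eta$-values $+$ and $-$ in random order. The hubs are not adjacent.
- In an *alternative* block, we draw a uniform sign $\epsilon$ and a uniform set of $r$ pairs, and reset both $\eta$-values of those pairs to $\epsilon$. The entry between the hubs is $\pm\beta$.

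In both cases (7) holds and the graph is planar. Weight $h$ on the hubs and weight 1 elsewhere show that it is $(D,h)$-balanced.

We bound the chi-square divergence $\chi^2$ of the alternative from the null, for one block of one category. Condition on the hubs, and let $\mu_\pm=b(x_1\pm x_2)$ and $t=|\mu_+|^2+|\mu_-|^2$. Relative to the standard Gaussian law, a leaf with $\eta_u=\pm1$ has density

$$
\nu_\pm(y)=e^{-|\mu_\pm|^2/2}\cosh\langle\mu_\pm,y\rangle .
$$

Let $\Delta=\nu_+-\nu_-$. In the Gaussian $L^2$ norm, $\|\nu_\pm\|_2^2=\cosh|\mu_\pm|^2\le e^t$, and

$$
\|\Delta\|_2^2=\cosh|\mu_+|^2+\cosh|\mu_-|^2-2\cosh\langle\mu_+,\mu_-\rangle\le\cosh t-1\le t^2e^t .
$$

A null pair has density $f_0=(\nu_+\otimes\nu_-+\nu_-\otimes\nu_+)/2\ge e^{-t/2}$, and a reset pair has density $f_\pm=\nu_\pm\otimes\nu_\pm$. We have

$$
f_\pm-f_0=\pm\tfrac12(\nu_\pm\otimes\Delta+\Delta\otimes\nu_\pm),\qquad\tfrac12(f_++f_-)-f_0=\tfrac12\Delta\otimes\Delta .
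$$

Let $\zeta_\pm=f_\pm/f_0-1$ and $\rho=t^2e^{3t}$. In $L^2$ of the null pair law, it follows that

$$
\|\zeta_\pm\|_2^2\le\rho,\qquad\|(\zeta_++\zeta_-)/2\|_2^2\le\rho^2 .
$$

Let $J$ be the overlap of two independent uniform $r$-subsets of $[m]$, and let $\epsilon,\epsilon'$ be independent uniform signs. The conditional divergence equals

$$
\mathbb E\big(1+\langle\zeta_\epsilon,\zeta_{\epsilon'}\rangle\big)^J-1\le\mathbb E\big[J\rho^2+J^2\rho^2(1+\rho)^J\big]\le2\,\mathbb E\big[J^2t^4e^{10tJ}\big].
$$

The first inequality averages the linear term over the signs, and the second uses $1+\rho\le e^{4t}$.

Now average over the hubs. The variable $t/(2b^2)$ is chi-square with $2n$ degrees of freedom. For small $c$ we have $b^2J\le\beta/2\le1/160$ and $nb^2\le1/80$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[t^4e^{10tJ}\mid J]\le C(nb^2)^4(1-80b^2J)^{-n/2}\le C(nb^2)^4e^J .
$$

Also $\mathbb E\binom Ji\le(r^2/m)^i/i!\le4^i/i!$, so $\mathbb E J^2e^J\le\mathbb Ee^{2J}\le C$. Therefore

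$$
\chi^2\le C(nb^2)^4\le\frac{Cn^4\beta^4}{D^2h^2}.
$$

Let $\mathbb P_0$ be the law of the data when all blocks are null. Let $\mathbb P_i$ be the law when block $i$ alone is alternative, in every category. Since $1+M\ge\sqrt{p/(Dh)}$, the assumption on $K$ gives $K\chi^2\le\frac14\log(1+M)$. By independence of the blocks, the divergence of $M^{-1}\sum_i\mathbb P_i$ from $\mathbb P_0$ is

$$
\frac{(1+\chi^2)^K-1}{M}\le\frac14 .
$$

Their total variation distance is thus at most $1/4$. The two priors are supported on different graphs, so any estimator errs with probability at least $3/8$ under one of them. □

We also record why the two bounds in Theorem 1 cannot be improved in order.

**Proposition 1.** *Let $G$ be known, and let $\mathcal R_K$ be the minimax value of $\mathbb E\|\hat\Theta_0-\Theta_0\|_F^2$ over model (1) with all $\Omega_k\in\mathcal S_G$. If $nK\ge s$, then $\mathcal R_K\ge cs/(nK)$. If $n$ is smaller than the arboricity of $G$, then $\inf_K\mathcal R_K>0$.*

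*Proof.* For the first claim, let $(A_i)$ be an orthonormal basis of $\mathcal S_G$, and take all $\Omega_k$ equal to $I+c(nK)^{-1/2}\sum_i\sigma_iA_i$ with $\sigma\in\{\pm1\}^s$. These matrices satisfy the eigenvalue bounds, and changing one sign costs Kullback–Leibler divergence at most $Cc^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the bound.

For the second claim we use differential operators, as Wijsman (1958) did for incomplete sufficient statistics. By Nash-Williams (1964), the arboricity equals $\max_S\lceil e(S)/(|S|-1)\rceil$, so some $S$ has $e(S)>n(|S|-1)$. Then $|S|>n$ and $e(S)+|S|>n|S|$. Let $t(X)$ be the projection of $XX^\top$ onto $\mathcal S_G$. Its $e(S)+|S|$ coordinates inside $S$ are polynomials in $n|S|$ variables, so they are algebraically dependent.

Let $Q_0$ be a nonzero polynomial of least degree with $Q_0(t(X))\equiv0$. Choose $A\in\mathcal S_G$ such that the directional derivative $Q_1=\partial_AQ_0$ is nonzero. By minimality, $Q_1(t(X))\not\equiv0$. Take a smooth function $\psi\ge0$, not identically zero, supported near $I$ in $\mathcal S_G$. Define

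$$
\hat\psi(t)=\int e^{-\langle\Omega,t\rangle/2}\psi(\Omega)\,d\Omega,\qquad d\sigma=(2\pi)^{np/2}(\det\Omega)^{-n/2}\big[(Q_0Q_1)(2\nabla)\psi\big]\,d\Omega .
$$

Let $f_\Omega$ be the density of one category. Integration by parts gives, at $t=t(X)$,

$$
\int f_\Omega\,d\sigma=Q_0Q_1\hat\psi=0,\qquad\int\langle A,\Omega\rangle f_\Omega\,d\sigma=-2\partial_A(Q_0Q_1\hat\psi)=-2Q_1^2\hat\psi .
$$

Integrating over $X$ shows that $\sigma$ has total mass zero and that $\int\langle A,\Omega\rangle\,d\sigma<0$. Its normalized positive and negative parts are therefore priors with the same law for the data and with different means $\Theta_+,\Theta_-$. Draw the $\Omega_k$ independently from either prior. Any estimator has the same expectation in both cases, so Jensen's inequality gives $\mathcal R_K\ge\|\Theta_+-\Theta_-\|_F^2/4$. □

## 4 Auxiliary Lemmas

The peeling scheme is a weighted form of the partition by degrees of Barenboim and Elkin (2010).

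**Lemma 1.** *Let $G$ be $a$-sparse, let $\Lambda\ge2$ be arbitrary, and let $T=4\Lambda a$. Then every vertex receives a level, and*

$$
\sum_{u:\ell(u)\ge1}\lambda_u\le\frac{|E|}a\le p,\qquad\sum_{uv\in E}\min(\lambda_u,\lambda_v)\le2|E| .
$$

*Consequently, $G$ is $(8a,p)$-balanced. Conversely, a $(D,h)$-balanced graph is $D$-sparse, and its peeling scheme with $T=4\Lambda D$ has all $\lambda_u\le h$.*

*Proof.* Stop before round $j$ and give level $j$ to all of $W_j$. Call the two sums $I_1$ and $I_2$. A vertex $v$ of positive level failed (4) in round $\ell(v)-1$, so

$$
\sum_{u\in\mathrm{nb}(v)}\min(\lambda_u,\lambda_v)>T\lambda_v/\Lambda=4a\lambda_v .
$$

Summing over these $v$ gives $2aI_1\le I_2$. On the other hand,

$$
I_2=\int_0^\infty e(\{u:\lambda_u>t\})\,dt\le|E|+aI_1 .
$$

Hence $I_2\le2|E|$ and $I_1\le|E|/a$. In particular, $W_j$ is empty once $\Lambda^j>p$. For $\Lambda=2$, condition (4) says that the weights $\lambda_u$ make $G$ an $(8a,p)$-balanced graph.

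Conversely, let $G$ be $(D,h)$-balanced. Each vertex has at most $D$ neighbors of equal or larger weight, so $G$ is $D$-sparse. We show by induction that $\phi_v\ge\Lambda^j$ on $W_j$. Suppose that this holds up to $j$, and that $v\in W_j$ has $\phi_v<\Lambda^{j+1}$. Then $\Lambda^j$ times the left side of (4) is at most

$$
\sum_{u\in\mathrm{nb}(v)}\min(\phi_u,\phi_v)\le D\phi_v<T\Lambda^j .
$$

So $v\notin W_{j+1}$, which completes the induction. Thus $\lambda_v\le\phi_v\le h$. □

**Lemma 2.** *There are $\Lambda\ge2$ and $C$, depending only on $\tau$, with the following property. Let $n\ge2048$, and let $X$ have $n$ i.i.d. columns $\mathcal N_p(0,\Omega^{-1})$ with $\tau I\preceq\Omega\preceq\tau^{-1}I$. For every fixed admissible scheme and every fixed $\alpha$, the variable $\mathcal E=\xi(\alpha;X)-\langle\Omega X,V\rangle$ satisfies*

$$
\mathbb E\mathcal E=0,\qquad\mathbb E\mathcal E^2\le\frac Cn\sum_u\lambda_u\sum_{w\in P_u}\alpha_{uw}^2 .
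$$

**Remark 6.** The recursion (2) multiplies one inverse Gram matrix per level, and each has only $O(n)$ finite moments. The number of levels can grow with $p$ while $n$ stays fixed, and the same nearly collinear hubs can occur in all of these matrices. The proof bounds each step by a principal submatrix chosen so that steps two apart can be integrated separately.

*Proof.* Write $X_S$ for the rows of $X$ in $S$. Let $H_u=(X_{P_u}X_{P_u}^\top)^{-1}$, and let $c_u$ be the vector of coefficients of the $z_{uw}$ in (2). Then $V_u=X_{P_u}^\top H_uc_u$. Note that $V_u$ depends only on rows of level at least $\ell(u)$.

*Step 1: integration by parts.* Let $J_u$ be the Jacobian of $V_u$ with respect to all rows of level $\ell(u)$, and let $\Pi_u$ project onto the row space of $X_{P_u}$. A perturbation $\dot X$ of the rows of that level gives

$$
\dot V_u=(I-\Pi_u)\dot X_{P_u}^\top H_uc_u-X_{P_u}^\top H_u\dot X_{P_u}V_u-\sum_{w\in P_u^+}\langle V_w,\dot x_u\rangle z_{uw}.\tag{12}
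$$

Taking the trace with respect to $\dot x_u$ gives the $u$-th term of (3). Thus $\xi=\operatorname{div}V$.

Let $\mathcal D=\sum_u(|V_u|^2+\|J_u\|_F^2)$. We claim that, if $\mathbb E\mathcal D<\infty$,

$$
\mathbb E\mathcal E=0,\qquad\mathbb E\mathcal E^2\le\tau^{-2}\,\mathbb E\mathcal D.\tag{13}
$$

We use the following fact (Stein, 1981; Nualart, 2006, Proposition 1.3.1). Let $\varepsilon$ be standard Gaussian, and let the vector field $F$ and its weak Jacobian be square integrable. Then $\operatorname{div}F-\langle\varepsilon,F\rangle$ has mean zero and second moment at most $\mathbb E(|F|^2+\|\nabla F\|_F^2)$.

Order the vertices by decreasing level. Write $X=L\varepsilon$, where $L$ is lower triangular, $LL^\top=\Omega^{-1}$, and $\varepsilon$ is standard Gaussian. Put $\tilde V=L^{-1}V$, so that $\langle\Omega X,V\rangle=\langle\varepsilon,\tilde V\rangle$. Let the subscript $(j)$ denote the block of level $j$.

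The block $\tilde V_{(j)}$ depends only on the blocks of $\varepsilon$ of level at least $j$. Its Jacobian in $\varepsilon_{(j)}$ is the Jacobian of $V_{(j)}$ in $X_{(j)}$, conjugated by the corresponding diagonal block of $L$. This conjugation preserves the trace and multiplies the Frobenius norm by at most $\tau^{-1}$. Also $\|\tilde V\|_F^2\le\tau^{-1}\|V\|_F^2$, and

$$
\mathcal E=\sum_j\big[\operatorname{div}_{\varepsilon_{(j)}}\tilde V_{(j)}-\langle\varepsilon_{(j)},\tilde V_{(j)}\rangle\big].
$$

Condition on the higher levels. Almost surely, $\tilde V_{(j)}$ is smooth outside the set where some $X_{P_u}$ with $\ell(u)=j$ loses rank. This algebraic set has codimension at least $n/2+1\ge2$, so almost every coordinate line misses it. The square integrable classical Jacobian is therefore also the weak Jacobian. The fact above shows that the summands are martingale differences, and it yields (13).

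*Step 2: a pathwise bound.* For $w\in P_u$, let

$$
Q_{uw}=\{v\in P_u:\ell(v)\le\ell(w)\},\qquad\rho_{uw}=\max\{1,\ n\|(H_u)_{Q_{uw},Q_{uw}}\|\}.
$$

For every vector $y$ indexed by $P_u$, we have

$$
y^\top H_uy\le\frac4n\sum_{w\in P_u}\rho_{uw}^2y_w^2.\tag{14}
$$

To see this, let $y^{(i)}$ be the restriction of $y$ to $\{w:2^i\le\rho_{uw}<2^{i+1}\}$, for $i\ge0$. This set lies in $Q_{uw}$ for any of its members $w$ of highest level. Hence $y^{(i)\top}H_uy^{(i)}\le2^{i+1}|y^{(i)}|^2/n$. The Cauchy–Schwarz inequality gives $y^\top H_uy\le2\sum_i2^iy^{(i)\top}H_uy^{(i)}$, and (14) follows.

Applying (14) to $c_u$, we get

$$
|V_u|^2\le\frac8n\sum_{w\in P_u}\rho_{uw}^2\alpha_{uw}^2+\frac8n\sum_{w\in P_u^+}\rho_{uw}^2\langle V_w,x_u\rangle^2.\tag{15}
$$

Next consider the three linear maps in (12), and put $Q=Q_{uu}$. The first has squared Frobenius norm at most $n|(H_uc_u)_Q|^2\le\rho_{uu}|V_u|^2$. For the second, it is $\operatorname{tr}((H_u)_{Q,Q})|V_u|^2\le\rho_{uu}|V_u|^2$. For the third, (14) bounds it by $(4/n)\sum_{w\in P_u^+}\rho_{uw}^2|V_w|^2$. Therefore

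$$
\mathcal D\le\sum_wb_w|V_w|^2,\qquad b_w=7\rho_{ww}+\frac{12}n\sum_{u\in\mathrm{ch}(w)}\rho_{uw}^2 .
$$

Define, from the lowest level up,

$$
\Psi_w=b_w+\Big\|\frac8n\sum_{u\in\mathrm{ch}(w)}\rho_{uw}^2\Psi_u\,x_ux_u^\top\Big\|.
$$

Multiply (15) by $\Psi_u$ and sum over $u$. The last terms contribute at most $\sum_w(\Psi_w-b_w)|V_w|^2$. After cancellation,

$$
\mathcal D\le\frac8n\sum_u\Psi_u\sum_{w\in P_u}\rho_{uw}^2\alpha_{uw}^2.\tag{16}
$$

*Step 3: moments of $\rho$.* Let $r=\lfloor n/8\rfloor$, and let $\mathcal F_w$ be generated by the rows of level above $\ell(w)$. We claim that

$$
\mathbb E[\rho_{uw}^r\mid\mathcal F_w]\le(175/\tau)^r.\tag{17}
$$

Put $Q=Q_{uw}$. The block $(H_u)_{Q,Q}$ is the inverse Gram matrix of the rows in $Q$ after the rows in $P_u\setminus Q$ are projected out. The latter rows are $\mathcal F_w$-measurable. Given $\mathcal F_w$, the columns of $X_Q$ are independent Gaussians with a common covariance at least $\tau I$. Hence

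$$
\|(H_u)_{Q,Q}\|\le\tau^{-1}\|H\|,\qquad H=(YY^\top)^{-1},
$$

where $Y$ is conditionally a $|Q|\times(n-|P_u|+|Q|)$ matrix of independent Gaussians with variance one and arbitrary means.

Fix a unit vector $y$, and rotate the rows of $Y$ so that $y$ is the first coordinate vector. Then $1/(y^\top Hy)$ is the squared distance of the first row from the span of the others. It stochastically dominates a chi-square variable with $n-|P_u|+1\ge n/2$ degrees of freedom, so $\mathbb E(y^\top Hy)^r\le(4/n)^r$.

Following Sankar et al. (2006), replace $y$ by an independent standard Gaussian vector, and keep only its component along a top eigenvector of $H$. This gives

$$
(2r-1)!!\;\mathbb E\|H\|^r\le\mathbb E(y^\top Hy)^r\le(|Q|+2r)^r(4/n)^r\le4^r .
$$

Since $(2r-1)!!\ge(r/e)^r$ and $r\ge n/16$, we obtain $\mathbb E\|H\|^r\le(174/n)^r$. This proves (17).

*Step 4: moments of $\Psi$.* For each $w$ and each $j<\ell(w)$, split the elements of $\mathrm{ch}(w)$ of level $j$ into as few groups $\Gamma$ of size at most $n$ as possible. Give each such group the weight $\pi_\Gamma=\Lambda^j/\lambda_w$. By admissibility, the groups of $w$ satisfy

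$$
\sum_\Gamma\pi_\Gamma\le\frac1\Lambda+\frac1{\Lambda-1}\le\eta:=\frac3\Lambda .
$$

Let $\psi_w=\Psi_w/\lambda_w$ and $\bar b_w=b_w/\lambda_w$. For $u\in\Gamma$, let $Z_{uw}=8\rho_{uw}^2\|X_\Gamma\|^2/n$. Then

$$
\psi_w\le\bar b_w+\sum_\Gamma\pi_\Gamma\max_{u\in\Gamma}Z_{uw}\psi_u .
$$

With $q=r/8$, convexity gives

$$
\psi_w^q\le2^q\bar b_w^q+2^q\eta^{q-1}\sum_\Gamma\pi_\Gamma\sum_{u\in\Gamma}Z_{uw}^q\psi_u^q.\tag{18}
$$

The deterministic coefficients in the last term sum to at most $n(2\eta)^q$.

Iterating (18) produces paths $w_0,\dots,w_m$ with $w_i\in\mathrm{ch}(w_{i-1})$. We claim that every such path satisfies

$$
\Big\|\bar b_{w_m}\prod_{i=1}^mZ_{w_iw_{i-1}}\Big\|_{L^q}\le C_0^{m+1},\tag{19}
$$

where $C_0\ge1$ depends on $\tau$ but not on $\Lambda$. Let $\rho_i=\rho_{w_iw_{i-1}}$, and let $\Gamma_i$ be the group of $w_{i-1}$ that contains $w_i$. By Hölder's inequality, it suffices to bound four factors in $L^{4q}$.

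The first factor is $\bar b_{w_m}$. Its norm is at most $C$, by (17) and $|\mathrm{ch}(w)|\le n\lambda_w$.

The second and third factors are the products of $\rho_i^2$ over odd $i$ and over even $i$. For $i'\le i-2$, the variable $\rho_{i'}$ involves only rows of level at least $\ell(w_{i'})>\ell(w_{i-1})$, so it is $\mathcal F_{w_{i-1}}$-measurable. Apply (17) repeatedly, starting from the largest index. Since $8q=r$, each product has norm at most $C^m$.

The fourth factor is $\prod_i(\|X_{\Gamma_i}\|^2/n)$. For $m\ge1$, it is at most $(F^2/(mn))^m$, where $F^2=\sum_i\|X_{\Gamma_i}\|^2$. The groups have different levels and so are disjoint. Hence $F$ is a $\tau^{-1/2}$-Lipschitz function of $\varepsilon$. The usual bound on the norm of a Gaussian matrix gives $\mathbb EF^2\le5mn/\tau$. Since $8qm\le mn$, Gaussian concentration gives $\|F\|_{L^{8qm}}\le C\sqrt{mn}$. This factor therefore has norm at most $C^m$, and (19) follows.

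Now choose $\Lambda=12C_0$, so that $2\eta C_0=1/2$. For $n\ge2048$ we have $n2^{-q}\le1/2$. By (18) and (19),

$$
\mathbb E\psi_w^q\le(2C_0)^q\sum_{m\ge0}\big[n(2\eta C_0)^q\big]^m\le2(2C_0)^q .
$$

Thus $\|\Psi_u\|_{L^2}\le4C_0\lambda_u$. By (16), (17) and the Cauchy–Schwarz inequality,

$$
\mathbb E\mathcal D\le\frac Cn\sum_u\lambda_u\sum_{w\in P_u}\alpha_{uw}^2 .
$$

The lemma now follows from (13). □
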